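\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\Large\filcenter}{\thesection}{1em}{\MakeUppercase}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short consistency proof for the random covariance model in bi-level graphical modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the consistency theorem of Zhang et al.\ (2019) for the random covariance model, which estimates several Gaussian precision matrices together with their group mean. The theorem asserts that a local minimizer of a nonconvex penalized likelihood has Frobenius error of order $\{(p+q)\log p/n\}^{1/2}$, where $p$ is the dimension, $q$ the number of edges and $n$ the sample size per individual. We give a short, self-contained proof. We minimize over matrices with bounded spectrum and apply one first-order inequality twice, first to the individual matrices and then to the group matrix. As in the original proof, the number of individuals is fixed, the true eigenvalues are bounded away from zero and infinity, the tuning parameters have prescribed orders, the rate tends to zero, and the individual-level lasso penalty is not too small. The last two requirements are absent from the original statement, and we show that it is false if either is omitted. Given the other assumptions, our condition on the penalty is necessary as well as sufficient. The original assumption that individuals are close to the group mean is not needed.

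\medskip
\noindent keywords: random covariance model; bi-level graphical model; graphical lasso; convergence rate; first-order optimality
\end{abstract}

\section{Introduction}

A Gaussian graphical model records which pairs among $p$ variables remain dependent after conditioning on the rest. Its edges are the nonzero off-diagonal entries of the precision matrix, so a network can be learned by estimating that matrix under a sparsity penalty. The graphical lasso (Yuan and Lin, 2007) does this with an $L_1$ penalty on the likelihood.

Several techniques are available for bounding the error of such estimators. Rothman et al.\ (2008) obtained the Frobenius rate $\{(p+q)\log p/n\}^{1/2}$ for a graph with $q$ edges. They expanded the objective to second order and showed that, on a small sphere around the truth, it exceeds its value at the center. Lam and Fan (2009) extended this argument to nonconvex penalties and sparse covariance matrices. Loh and Wainwright (2015) instead imposed a side constraint and evaluated the first-order optimality inequality at the true parameter. Loh and Wainwright (2017) used a spectral side constraint for the graphical lasso. Sun and Zhang (2013) treated small penalty levels in the lasso by measuring only the excess of the noise over a threshold.

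For multi-subject data, Zhang et al.\ (2019) introduced the random covariance model, in which a Kullback--Leibler (KL) penalty ties $K$ individual precision matrices to a group-level matrix. Their main theorem (their Theorem 1) states that some local minimizer attains the above rate at both levels. Its proof, the only one we know of, applies the sphere argument to all $K+1$ matrices jointly. It splits the increment of the objective into five terms, bounds two integrals of Kronecker products, expands inverses in Neumann series, and balances cross terms on and off the supports using four large constants. The general bound of Loh and Wainwright (2015) does not give the result directly. That bound is inversely proportional to the curvature of the loss, and the curvature in the group-level direction vanishes with the KL tuning parameter.

In this paper we prove the theorem without studying the joint curvature at all. On a set of matrices with bounded spectrum, the KL penalty has a small effect on each individual gradient wherever the group matrix lies. The individual errors can therefore be bounded first, and the group-level error follows from them. The constraint and the first-order inequality are taken from Loh and Wainwright, and the excess noise from Sun and Zhang. What we add is the observation that these tools separate the two levels.

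Relative to the original argument, the proof has three advantages: (1) it needs no second-order expansion, series expansion or balancing of constants, and its only probabilistic ingredient is a short Gaussian moment calculation, which we include; (2) it does not require the individual matrices to be close to their mean; (3) when the rate tends to zero, it covers exactly those penalty levels of the prescribed order for which the conclusion is true. The original proof uses both that the rate tends to zero and that the constant in the lasso penalty is large enough, although the statement mentions neither. We make both requirements explicit and show that neither can be omitted.

Section \ref{sec:model} recalls the model and constructs the minimizer. Section \ref{sec:theory} states the results, and Section \ref{sec:examples} gives the two counterexamples. Section \ref{sec:diss} closes with a discussion. The proofs of the theorems are in the Appendix and do not depend on the examples.

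\section{Methodology} \label{sec:model}

\subsection{The random covariance model}

For $k=1,\ldots,K$ we observe $n$ independent vectors from $N_p(0,\Sigma_k)$, where $p\ge2$. Let $S_k$ be the average of their outer products, and let $\Omega_k=\Sigma_k^{-1}$. The group-level target is $\Omega_0=K^{-1}\sum_{k=1}^K\Omega_k$. Let $q$ be the number of pairs $j<j'$ at which some $\Omega_k$ is nonzero. Then each of $\Omega_0,\ldots,\Omega_K$ has at most $s=p+2q$ nonzero entries.

We write $\langle A,B\rangle=\tr(A^TB)$, and we use $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. The symbol $|A|_1$ denotes the sum of the absolute entries of $A$. Everything below holds whether or not this sum includes the diagonal. The objective function of Zhang et al.\ (2019), defined for symmetric positive definite $A_0,\ldots,A_K$, is
\begin{align*}
Q(A_0,\ldots,A_K)={}&\sum_{k=1}^K\left\{\tr(S_kA_k)-\log\det A_k+\lambda_1|A_k|_1\right\}\\
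&+\lambda_2\sum_{k=1}^K\left\{\tr(A_kA_0^{-1})-\log\det(A_kA_0^{-1})-p\right\}+\lambda_3|A_0|_1,
\end{align*}
with $\lambda_1,\lambda_3\ge0$ and $\lambda_2>0$.

At any point $(\hO_0,\ldots,\hO_K)$, put $\hS_k=\hO_k^{-1}$, $\Delta_k=\hO_k-\Omega_k$ and $\bar\Delta=K^{-1}\sum_{k=1}^K\Delta_k$. Let $W_k=S_k-\Sigma_k$ be the sampling noise. The gradients of the smooth part of $Q$ with respect to $A_k$, $k\ge1$, and $A_0$ are
\begin{align}
G_k&=S_k-\hS_k+\lambda_2(\hS_0-\hS_k)=\Sigma_k\Delta_k\hS_k+W_k+\lambda_2(\hS_0-\hS_k), \label{eq:Gk}\\
G_0&=\lambda_2\sum_{k=1}^K(\hS_0-\hS_0\hO_k\hS_0)=K\lambda_2\,\hS_0(\Delta_0-\bar\Delta)\hS_0. \label{eq:G0}
\end{align}
The second forms are exact. They use $\Sigma_k-\hS_k=\Sigma_k\Delta_k\hS_k$ and the definition of $\Omega_0$. Zhang et al.\ compute these gradients in their study of sparsity, but do not use them for the rate.

\subsection{The restricted minimizer} \label{subsec:box}

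Choose $L\ge2$ so that the eigenvalues of $\Omega_1,\ldots,\Omega_K$, and hence of their mean $\Omega_0$, lie in $[2/L,L/2]$. Let
\[
\cB=\{A=A^T:\ \text{all eigenvalues of $A$ lie in }[1/L,L]\}.
\]
This set is compact, convex and closed under inversion. A symmetric matrix within operator distance less than $1/L$ of some $\Omega_k$ is in its interior. Since $Q$ is continuous, it has a minimizer over $\cB^{K+1}$, which we call the \emph{restricted minimizer}. Ties are broken lexicographically, so that it is measurable. Whenever it is an interior point, it is a local minimizer of the unrestricted problem.

\section{Asymptotic properties} \label{sec:theory}

We let $n\to\infty$ with $K$ fixed. The dimension and the true matrices may change with $n$, and the tuning parameters may depend on the data. Define
\[
r_n=\{\log p/n\}^{1/2},\qquad \rho_n=\{(p+q)\log p/n\}^{1/2}.
\]
With $W_k=(w^k_{jj'})$ and $x_+=\max(x,0)$, the noise that the penalty fails to absorb is measured by
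\[
\xi_k=\Big\{\sum_{j}(w^k_{jj})^2+\sum_{j\ne j'}\big(|w^k_{jj'}|-\lambda_1\big)_+^2\Big\}^{1/2}.
\]
We work with three conditions.
\begin{itemize}
\item[A1.] The eigenvalues of $\Omega_1,\ldots,\Omega_K$ lie in $(\tau_1,\tau_2)$ for constants $0<\tau_1<\tau_2<\infty$.
\item[B1.] $\rho_n\to0$.
\item[B2.] $\xi_k=O_P(\rho_n)$ for $k=1,\ldots,K$.
\end{itemize}

Condition A1 is that of Zhang et al.\ (2019). We do not need their Condition A2, which asks that $\|\Omega_k-\Omega_0\|$ be small. Conditions B1 and B2 are implicit in their proof. It uses B1 when it treats perturbations of size $\rho_n$ as $o(1)$. Its last step chooses $\lambda_1$ larger than every off-diagonal $|w^k_{jj'}|$. The second sum in $\xi_k$ then vanishes, and B2 follows from the first part of Lemma 2 in the Appendix.

\vspace{.2in}
Theorem 1: {\it
Assume A1 and B1, and let $\lambda_1$, $\lambda_2$ and $\lambda_3/\lambda_2$ all be $O_P(r_n)$. Suppose that $\lambda_1\ge c\,r_n$ for a constant $c>\sqrt2/\tau_1$ or, more generally, that B2 holds. Then there is an estimator $(\hO_0,\ldots,\hO_K)$ that is a local minimizer of $Q$ with probability tending to one and satisfies
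\[
\sum_{k=1}^K\|\hO_k-\Omega_k\|_F=O_P(\rho_n),\qquad \|\hO_0-\Omega_0\|_F=O_P(\rho_n).
\]
}

\vspace{.1in}
Theorem 2: {\it
Assume A1 and B1, and let $\lambda_2=O_P(r_n)$. If the conclusion of Theorem 1 holds, then so does B2.
}

\vspace{.2in}
Both theorems are proved in the Appendix. Theorem 1 is the theorem of Zhang et al., with the same conclusion, with A2 removed, and with the two implicit requirements written out. It applies whether $p$ is bounded or growing, and its lower bound on $\lambda_1$ does not involve $\lambda_2$. Theorem 2 shows that nothing is lost by imposing B2.

\section{Two counterexamples} \label{sec:examples}

Both examples meet all the hypotheses printed in Theorem 1 of Zhang et al.\ (2019), namely A1, A2, $\lambda_1\asymp r_n$, $\lambda_2=O(r_n)$ and $\lambda_3/\lambda_2=O(r_n)$. In both the conclusion fails. We use the usual subgradient equation: at a local minimizer,
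\begin{equation}
G_k+\lambda_1Z_k=0,\qquad k=1,\ldots,K, \label{eq:kkt}
\end{equation}
where the entries of $Z_k$ lie in $[-1,1]$ and equal the signs of the entries of $\hO_k$ at its nonzero off-diagonal positions.

\vspace{.1in}
{\it Example 1: the constant $\sqrt2/\tau_1$ cannot be lowered.}
Given $0<c<\sqrt2/\tau_1$, choose $\sigma\in(1/\tau_2,1/\tau_1)$ with $c<\sqrt2\sigma$. Let $\Sigma_k=\sigma I$ for all $k$, so that $q=0$, and take $\lambda_1=cr_n$, $\lambda_2=r_n$ and $\lambda_3=r_n^2$. Let $N$ count the pairs $j<j'$ with $\sqrt n|w^1_{jj'}|>c\sqrt{\log p}+1$. Then $n\xi_1^2\ge N$.

For fixed $p$, the variables $\sqrt n\,w^1_{jj'}$, $j<j'$, converge jointly to independent $N(0,\sigma^2)$ variables. Thus $N$ has a binomial limit. By the normal tail formula, its mean is
\[
m_p=p^{\,2-c^2/(2\sigma^2)+o(1)}\qquad\text{as }p\to\infty,
\]
and $2-c^2/(2\sigma^2)>1$. By Chebyshev's inequality, this binomial variable exceeds $m_p/2$ with probability at least $1-4/m_p$. Hence, if $p$ tends to infinity slowly enough, B1 holds and $\xi_1^2/\rho_n^2\ge N/(p\log p)\to\infty$ in probability. By Theorem 2, no local minimizer attains the rate.

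\vspace{.1in}
{\it Example 2: B1 cannot be omitted, however large the constant.}
Fix any $c>0$ and take $\lambda_1=cr_n$, $\lambda_2=r_n$ and $\lambda_3=0$. Let $p=3^d$ be the smallest power of three for which $p\lambda_1\ge6$. Then $p\to\infty$, $\lambda_1\to0$ and $\rho_n\le pr_n=O(1)$. Index the variables by $x\in(\mathbb{Z}/3\mathbb{Z})^d$, and for all $k$ set
\[
\Omega_k=2I+C,\qquad C_{xy}=p^{-1/2}\cos(2\pi\,x\cdot y/3).
\]
The symmetric matrix $C$ is the real part of a unitary Fourier matrix, so the eigenvalues of $\Omega_k$ lie in $[1,3]$.

At a local minimizer $G_0=0$, so $\hO_0=K^{-1}\sum_{k=1}^K\hO_k$. Convexity of matrix inversion gives $K\hS_0\preceq\sum_{k=1}^K\hS_k$. Summing (\ref{eq:kkt}) over $k$ then yields
\begin{equation}
\sum_{k=1}^K(S_k+\lambda_1Z_k)=(1+\lambda_2)\sum_{k=1}^K\hS_k-K\lambda_2\hS_0\succ0. \label{eq:pd}
\end{equation}
Suppose the conclusion of Theorem 1 held, so that $\|\Delta_k\|_F=O_P(1)$. There are $2p^2/3-O(p)$ off-diagonal positions with $x\cdot y\ne0$, and $\Omega_k$ equals $-1/(2\sqrt p)$ at each. At most $4p\|\Delta_k\|_F^2=O_P(p)$ of them can have a nonnegative estimate. With $\one$ the vector of ones, it follows that $\one^TZ_k\one\le-p^2/3+O_P(p)$. Also $\one^TS_k\one$ is distributed as $(\one^T\Sigma_k\one)\chi_n^2/n$, and $\one^T\Sigma_k\one\le p$. Therefore
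\[
p^{-1}\one^T(S_k+\lambda_1Z_k)\one\le1-p\lambda_1/3+o_P(1)\le-1+o_P(1)
\]
for every $k$, which contradicts (\ref{eq:pd}).

\section{Discussion} \label{sec:diss}

We have derived the convergence rate of the random covariance model from two applications of one inequality. The small parameter $\lambda_2$ causes no difficulty once the levels are separated. At the individual level it multiplies a bounded perturbation, and at the group level it divides out. As in the original theorem, the conclusion concerns one local minimizer, which need not be the one found by a given algorithm.

Zhang et al.\ also state a sparsistency result (their Theorem 2), which takes this minimizer as given. It asserts that all true zeros are recovered with probability tending to one if the operator-norm errors are $O_P(\eta_n^{1/2})$, where $r_n+\eta_n^{1/2}=O(\lambda_1)$ and $\eta_n^{1/2}=O(\lambda_3/\lambda_2)$. We do not claim that result, and these order conditions alone do not imply it. Take $p=2$, $\Omega_k=I$, $\lambda_1=2r_n$ and $\lambda_2=\lambda_3/\lambda_2=r_n$. By Theorem 1 with $\tau_1=0.9$, the conditions hold with $\eta_n=r_n^2$. If all the estimates are diagonal, however, (\ref{eq:kkt}) forces $|w^1_{12}|\le\lambda_1$, and the probability of this event tends to $P\{|N(0,1)|\le2\sqrt{\log2}\}<1$.

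\section*{Appendix}

We begin with two elementary facts, both standard in kind, and prove them in full.

\vspace{.2in}
Lemma 1. {\it
For $U,V\in\cB$ and any $p\times p$ matrix $D$,
\[
\langle UDV,D\rangle\ge L^{-2}\|D\|_F^2,\qquad \|UDV\|_F\le L^2\|D\|_F,\qquad \|U-V\|_F\le L\sqrt p .
\]
}

{\it Proof.} Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $U$ and $V$. The matrices $u_iv_j^T$ form an orthonormal eigenbasis of $D\mapsto UDV$, with eigenvalues in $[L^{-2},L^2]$. This gives the first two bounds. The third holds because the eigenvalues of $U-V$ lie in $[-L,L]$. \hfill$\square$

\vspace{.2in}
Lemma 2. {\it
Under A1, $\sum_j(w^k_{jj})^2=O_P(p/n)$. If also $r_n\to0$ and $\lambda_1\ge cr_n$ for a constant $c>\sqrt2/\tau_1$, then $\xi_k^2=O_P(p/n)$, and so B2 holds.
}

\vspace{.1in}
{\it Proof.} The first claim follows from $E(w^k_{jj})^2=2(\Sigma_k)_{jj}^2/n\le2/(n\tau_1^2)$.

The product of two distinct coordinates of an observation is a quadratic form in two independent standard normals. Its eigenvalues are at most $1/(2\tau_1)$ in absolute value, because $|xy|\le(x^2+y^2)/2$ and $\|\Sigma_k\|\le1/\tau_1$. An off-diagonal entry $w$ of $W_k$ is therefore distributed as $n^{-1}\sum_{i=1}^{2n}a_i(g_i^2-1)$, with independent standard normal $g_i$ and $|a_i|\le1/(2\tau_1)$.

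Put $t=\tau_1(2n\log p)^{1/2}$, so that $(ta_i/n)^2\le r_n^2/2$. Since
\[
\log Ee^{u(g_i^2-1)}=-u-\tfrac12\log(1-2u)=u^2+O(|u|^3)\qquad\text{as }u\to0,
\]
we have $Ee^{\pm tw}\le p^{1+O(r_n)}$, uniformly over the entries. The inequality $x_+^2\le t^{-2}e^{tx}$ now gives, for large $n$,
\[
E(|w|-cr_n)_+^2\le2t^{-2}\,p^{\,1-\sqrt2c\tau_1+O(r_n)}\le2t^{-2}p^{-1}.
\]
The sum over all off-diagonal entries is at most $2p/t^2=O(p/n)$, and Markov's inequality finishes the proof. \hfill$\square$

\vspace{.2in}
{\it Proof of Theorem 1.} By Lemma 2 we may assume B2. Take $L=2\max(\tau_2,1/\tau_1)$, and let $(\hO_0,\ldots,\hO_K)$ be the restricted minimizer of Section \ref{subsec:box}.

Fix $k\in\{0,\ldots,K\}$, and let $\lambda$ be $\lambda_3$ if $k=0$ and $\lambda_1$ otherwise. Replacing $\hO_k$ by $(1-t)\hO_k+t\Omega_k\in\cB$, for $0<t<1$, cannot decrease $Q$. Using the convexity of $|\cdot|_1$, dividing by $t$ and letting $t\downarrow0$, we obtain
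\begin{equation}
\langle G_k,\Delta_k\rangle\le\lambda\big(|\Omega_k|_1-|\hO_k|_1\big)\le\lambda\big(2\sqrt s\,\|\Delta_k\|_F-|\Delta_k|_1\big). \label{eq:basic}
\end{equation}
For the second step, consider corresponding entries $\omega$ of $\Omega_k$ and $\hat\omega$ of $\hO_k$. The quantity $|\omega|-|\hat\omega|+|\hat\omega-\omega|$ is zero if $\omega=0$, and is at most $2|\hat\omega-\omega|$ at the remaining entries. There are at most $s$ of these, so Cauchy--Schwarz applies.

{\it Individual level.} Let $k\ge1$. The bound $|w|\le\lambda_1+(|w|-\lambda_1)_+$ off the diagonal and Cauchy--Schwarz give $|\langle W_k,\Delta_k\rangle|\le\lambda_1|\Delta_k|_1+\xi_k\|\Delta_k\|_F$. Hence, by (\ref{eq:Gk}) and Lemma 1,
\[
\langle G_k,\Delta_k\rangle\ge L^{-2}\|\Delta_k\|_F^2-\lambda_1|\Delta_k|_1-\big(\xi_k+L\lambda_2\sqrt p\big)\|\Delta_k\|_F.
\]
On comparing with (\ref{eq:basic}), the terms $\lambda_1|\Delta_k|_1$ cancel and leave
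\begin{equation}
\|\Delta_k\|_F\le L^2\big(\xi_k+2\lambda_1\sqrt s+L\lambda_2\sqrt p\big)=O_P(\rho_n). \label{eq:ind}
\end{equation}

{\it Group level.} By (\ref{eq:G0}) and Lemma 1,
\[
\langle G_0,\Delta_0\rangle\ge K\lambda_2\big(L^{-2}\|\Delta_0\|_F^2-L^2\|\bar\Delta\|_F\|\Delta_0\|_F\big).
\]
Comparing with (\ref{eq:basic}) and then using (\ref{eq:ind}), we get
\begin{equation}
\|\Delta_0\|_F\le L^4\|\bar\Delta\|_F+2L^2\sqrt s\,\frac{\lambda_3}{K\lambda_2}=O_P(\rho_n). \label{eq:grp}
\end{equation}

Since $K$ is fixed, (\ref{eq:ind}) and (\ref{eq:grp}) give the stated rates. By B1, all the $\|\Delta_k\|$ are less than $1/L$ with probability tending to one. On that event the restricted minimizer is interior to $\cB^{K+1}$, and is thus a local minimizer of $Q$. \hfill$\square$

\vspace{.2in}
{\it Proof of Theorem 2.} Take $L$ as above. With probability tending to one, the given estimator is a local minimizer and, by B1, lies in $\cB^{K+1}$. On that event (\ref{eq:kkt}) bounds every entry of $G_k$ by $\lambda_1$ in absolute value, so $(|w^k_{jj'}|-\lambda_1)_+\le|(G_k-W_k)_{jj'}|$. By (\ref{eq:Gk}) and Lemma 1,
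\[
\|G_k-W_k\|_F\le L^2\|\Delta_k\|_F+L\lambda_2\sqrt p=O_P(\rho_n).
\]
This controls the off-diagonal part of $\xi_k$, and the first part of Lemma 2 controls the diagonal part. \hfill$\square$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. {\it Annals of Statistics} {\bf 37}, 4254--4278.

\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. {\it Journal of Machine Learning Research} {\bf 16}, 559--616. arXiv:1305.2436.

\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. {\it Annals of Statistics} {\bf 45}, 2455--2482. arXiv:1412.5632.

\item Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. {\it Electronic Journal of Statistics} {\bf 2}, 494--515. arXiv:0801.4837.

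\item Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. {\it Journal of Machine Learning Research} {\bf 14}, 3385--3418. arXiv:1202.2723.

\item Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. {\it Biometrika} {\bf 94}, 19--35.

\item Zhang, L., DiLernia, A., Quevedo, K., Camchong, J., Lim, K. and Pan, W. (2019). A random covariance model for bi-level graphical modeling with application to resting-state fMRI data. arXiv:1910.00103. All our comments on its statements and proofs refer to this version.
\end{list}

\end{document}
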